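\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tm}{\operatorname{tm}}

\title{Longitudinal difference-in-differences with machine learning under unknown dependence between units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Difference-in-differences analyses often compare jurisdictions whose data are dependent, and the analyst seldom knows which ones depend on which. Existing theory for estimating the intervention-specific mean under parallel trends with machine learning assumes independent units. This paper removes that assumption. Each of $n$ units may depend arbitrarily on up to $D$ others, whose identities are unknown, and the learners are restricted only by boundedness and mean squared error. Ordinary cross-fitting can then be inconsistent even if the learners have zero mean squared error. We propose an estimator built from trimmed means of nuisance fits at two training sizes, and prove that it retains the influence function expansion of the independent case, which is recovered at $D=0$. If the propensity and outcome learners have errors $s^{-\alpha}$ and $s^{-\beta}$ on $s$ units, with $\alpha,\beta\le1/2$, the remainder is of order $N^{-(\alpha+\beta-\alpha\beta)}$, where $N\asymp n/(D+1)$. A lower bound over all estimators shows that the resulting rate is optimal up to a constant when $D\ge\log n$. The usual requirement $\alpha+\beta>1/2$ thus becomes $(1-\alpha)(1-\beta)<1/2$. With equal rates, the critical exponent moves from $1/4$ to $1-1/\sqrt2\approx0.293$.
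\end{abstract}

\section{Introduction}
Difference-in-differences (DID) is widely used to evaluate policies that are adopted by some states, counties or institutions and not by others. It replaces the assumption of no unmeasured confounding by an assumption of parallel trends, which concerns the distribution of a single unit's data. Statistical guarantees need a further assumption about how the units relate to one another. Independence is the usual choice, but jurisdictions share labor markets, epidemics and political movements. Such links cross administrative boundaries \citep{barrios}, and many of them go unrecorded.

With time-varying treatments, one policy-relevant parameter is the intervention-specific mean, the average outcome had every unit followed a given treatment plan. \citet{renson} identified it under a parallel trends assumption that allows covariates to respond to earlier treatment. \citet{idr} derived its efficient influence function and proposed a one-step estimator. Their main result (Theorem~2) states that, for independent units, the estimation error equals the sample mean of the influence function up to a sum of products of nuisance errors. It assumes a Donsker condition, which they remove by cross-fitting \citep{dml}. Related estimators for general treatment strategies are given by \citet{dukes}. For independent data, product remainders are known to be optimal for several functionals when nothing is assumed beyond the accuracy of the fits \citep{bkw}. Sharper rates are available when the learner's function class is also known \citep{gu,hu}.

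Cross-fitting relies on independence in an essential way, because it is meant to keep a unit's own data out of the fit evaluated at that unit. If a related unit lies in the training fold, a flexible learner can carry that information across. There are two established remedies. The first uses known clusters or a known network to keep related units apart \citep{chiang,emmenegger}. The second restricts the learner, through the complexity of its range \citep{chenchiang} or its stability under changes to a neighborhood of the data \citep{cao}. \citet{balkus} argue that folds can often be drawn as though the units were independent. Section~\ref{sec:examples} shows that sparse dependence and accurate learners are not by themselves enough for this. To our knowledge, no earlier result gives a valid expansion, or the best attainable rate, when the dependence structure is unknown and the learners are unrestricted, even for a single time point.

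We extend the theorem of \citet{idr} to this setting and determine the optimal rate. The estimator needs only an upper bound $D$ on the number of units related to any one unit. It combines fits from disjoint blocks by a trimmed mean, an idea taken from the subsample-and-aggregate method of differential privacy \citep{nissim,bun}. That step alone does not attain the optimal rate in our analysis. The main new device is a correction that uses two block sizes: fits from small blocks multiply the residuals, and fits from large blocks remove the resulting second-order bias. The lower bound is also new. It shows that dependence between units can imitate a true confounding signal exactly. Section~2 gives the estimator and the upper and lower bounds, Section~3 gives examples, and Section~4 discusses limitations. The two theorems are proved in the appendices.

\section{Methods}
\subsection{Data}
For units $i=1,\dots,n$ we observe $O_i=(X_{i0},A_{i0},Y_{i0},\dots,X_{it},A_{it},Y_{it})$, consisting of covariates, a discrete treatment and an outcome at each time. The horizon $t$ is fixed and overbars denote histories. Every $O_i$ has the same marginal law $P$, but the units need not be independent. We drop the index $i$ for a generic unit and write $P_n$ for the sample average. Unless stated otherwise, $P$ and the joint law may change with $n$.

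\subsection{Target causal effects}
Fix a plan $\overline a^*$ with $A_0=a_0^*$ for all units. The target is $\mu_t=\E[Y_t(\overline a^*)]$, where $Y_t(\overline a^*)$ is the potential outcome under the plan. Let $I_m$ indicate that $\overline A_m=\overline a_m^*$, so that $I_0=1$, and let $\Delta_m=Y_m-Y_{m-1}$.

\subsection{Identification}
Let $\overline W_m\subseteq(\overline X_m,\overline Y_{m-2})$ be adjustment sets that increase with $m$. We use the assumptions of \citet{renson}.
\begin{assumption}[Observed outcomes]\label{a1}
A unit's potential outcome at time $m$ depends only on its own treatments through time $m$, and $Y_m=Y_m(\overline a^*)$ when $I_m=1$.
\end{assumption}
\begin{assumption}[Parallel trends]\label{a2}
For $1\le m\le k\le t$, the mean of $Y_k(\overline a^*)-Y_{k-1}(\overline a^*)$ given $(\overline W_m,I_m=1)$ equals its mean given $(\overline W_m,I_{m-1}=1)$.
\end{assumption}
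\begin{assumption}[Positivity]\label{a3}
$\pi_m(\overline W_m)=P(I_m=1\mid\overline W_m,I_{m-1}=1)>0$ for $1\le m\le t$.
\end{assumption}
None of these requires different units to be statistically independent. Put $V_{t+1}=0$ and
\[
V_m(\overline W_m)=\E[\Delta_m+V_{m+1}\mid \overline W_m,I_m=1],\qquad m=t,\dots,1 .
\]
Backward induction gives $V_m=\E[Y_t(\overline a^*)-Y_{m-1}(\overline a^*)\mid\overline W_m,I_{m-1}=1]$, and hence
\[
\mu_t=\psi_t:=\E[Y_0+V_1].
\]
In the notation of \citet{idr}, $V_m=\sum_{k=m}^t(Q^{k,k,m}-Q^{k-1,k,m})$.

\subsection{Estimators}
Let $\omega_m=1/\pi_m$ and $\Theta=(\omega_m,V_m)_{m\le t}$. For a candidate $\Theta'$, put $\gamma'_m=\prod_{k=1}^m\omega'_k$, $\gamma_0'=1$, $V'_{t+1}=0$ and
\[
\varphi(O;\Theta')=Y_0+V_1'+\sum_{m=1}^t I_m\gamma_m'(\Delta_m+V'_{m+1}-V'_m).
\]
Then $IF(\psi_t)=\varphi(O;\Theta)-\psi_t$ is the influence function in Theorem~1 of \citet{idr}, with its terms collected as in the off-policy score of \citet{jiang}. Let $U_m=\Delta_m+V_{m+1}-V_m$. Summation by parts gives
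\begin{equation}\label{eq:decomp}
\varphi(O;\Theta')-\varphi(O;\Theta)=\Lambda(O;\Theta')-\sum_{m=1}^t I_m\gamma'_{m-1}(\omega_m'-\omega_m)(V_m'-V_m),
\end{equation}
where
\[
\Lambda(O;\Theta')=\sum_{m=1}^t\Big\{I_m(\gamma_m'-\gamma_m)U_m+\gamma'_{m-1}(I_{m-1}-I_m\omega_m)(V_m'-V_m)\Big\}.
\]
Since $\E[U_m\mid\overline W_m,I_m=1]=0$ and $\E[I_{m-1}-I_m\omega_m\mid \overline W_m,I_{m-1}]=0$,
\begin{equation}\label{eq:zero}
\E\,\Lambda(O;\Theta')=0\quad\text{for every fixed bounded }\Theta'.
\end{equation}
Property \eqref{eq:zero} is lost if $\Theta'$ is trained on units related to $O$. The term $\Lambda$ can then contribute a bias of first order.

A \emph{learner} is any rule that maps a list of units to an estimate of one of the functions $\omega_m$ or $V_m$. A learner for $V_m$ may, for example, run the whole backward sequence of regressions on the units it is given. Let $D\ge0$ be the analyst's bound on the number of units related to any one unit, and define the effective sample size
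\[
N=\lfloor n/(16D+2)\rfloor ,
\]
which we assume is at least one. For $x\in\mathbb R^K$, let $\tm(x)$ be the average of the entries that remain after deleting the $\lfloor K/4\rfloor$ smallest and the $\lfloor K/4\rfloor$ largest. Choose block sizes $s_m,s_m'\in\{1,\dots,N\}$ and proceed as follows.

\begin{enumerate}
\item Split the units at random into halves. Each half serves as the training set for the other.
\item For a block size $s$, draw $K(s)=\lfloor n/(2s)\rfloor$ disjoint blocks of $s$ units at random from the training set, and run the learner on each. The \emph{aggregate at size $s$} is the function obtained by applying $\tm$ to these fits at each point.
\item Let $\widetilde\omega_m$ and $\widetilde V_m$ be the aggregates at sizes $s_m$ and $s_m'$, collected in $\widetilde\Theta$. Let $\widehat\omega_m$ and $\widehat V_m$ be the aggregates at size $N$.
\item Evaluating each unit with the aggregates from the other half, report $\widehat\psi_t=P_n\widehat\varphi$, where
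\begin{equation}\label{eq:est}
\widehat\varphi=\varphi(O;\widetilde\Theta)+\sum_{m=1}^tI_m\widetilde\gamma_{m-1}(\widehat\omega_m-\widetilde\omega_m)(\widehat V_m-\widetilde V_m).
\end{equation}
\end{enumerate}

The units related to a given unit fall in at most $D$ blocks. Small blocks are numerous, so these units have little effect on $\widetilde\Theta$ and $\Lambda$ stays nearly centered. However, small blocks give inaccurate fits, which enlarges the product in \eqref{eq:decomp}. The second term of \eqref{eq:est} cancels that product, leaving only products in which at least one error comes from large blocks. The large-block aggregates may depend strongly on the evaluated unit, but they never enter $\Lambda$.

\subsection{Asymptotic Results}
For a function $f$ of $\overline W_m$, write $\norm f^2=\int I_{m-1}f^2\,dP$.

\begin{theorem}\label{thm:upper}
Suppose that the following hold for a constant $C$.
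\begin{itemize}
\item[(C1)] There is an undirected graph on the units, of maximum degree at most $D$, such that each $O_i$ is independent of the collection of all other units not adjacent to $i$.
\item[(C2)] $\E|Y_0|<\infty$, $\omega_m\le C$ and $\E[\Delta_m^2\mid\overline W_m,I_m=1]\le C$ for all $m$. All fits are bounded in absolute value by $C$.
\item[(C3)] When trained on $s\le N$ of the $n$ units, drawn uniformly without replacement, the learners for $\omega_m$ and $V_m$ have expected squared errors in $\norm\cdot$ of at most $\epsilon_m(s)^2$ and $\delta_m(s)^2$. The functions $\epsilon_m$ and $\delta_m$ are nonincreasing.
\end{itemize}
Let $e_n=\sum_{m=1}^t\{\epsilon_m(s_m)+\delta_m(s_m')\}$ and
\[
R_n=\sum_{m=1}^t\bigg[\epsilon_m(s_m)\Big\{\delta_m(N)+\frac{Ds_m}{n}\Big\}+\delta_m(s_m')\Big\{\epsilon_m(N)+\frac{Ds_m'}{n}\Big\}\bigg].
\]
Then, for a constant $C'$ depending only on $C$ and $t$,
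\begin{equation}\label{eq:main}
\E\big|\widehat\psi_t-\psi_t-(P_n-P)IF(\psi_t)\big|\le C'\big(R_n+N^{-1/2}e_n\big).
\end{equation}
If $|\Delta_m|\le C$ for all $m$, the independence in (C1) may be relaxed: the joint law of $O_i$ and that collection need only be within total variation distance $\zeta$ of the product of their laws. The bound then increases by $C'\sqrt\zeta$.
\end{theorem}

Condition (C1) is the weakest of the local dependence conditions of \citet{chenshao}. The estimator does not use the graph, and adjacent units may be dependent in any way. Condition (C3) concerns only the error at a new independent draw from $P$. It says nothing directly about the error at units related to the training data. For fitted propensities bounded away from zero, errors in $\omega_m$ and in $\pi_m$ are of the same order.

For $D=0$ and $s_m=s_m'=N$, using the same blocks for both aggregates, the correction in \eqref{eq:est} vanishes. The estimator is then the two-fold sample-split estimator of \citet{idr}, and $R_n=2\sum_m\epsilon_m(N)\delta_m(N)$. This is their expansion, with the remainder in the time-specific form due to \citet{luedtke} and \citet{rotnitzky}. The associated multiple robustness survives dependence. If all block sizes tend to infinity and are $o(N)$, then $\widehat\psi_t$ is consistent provided that, at each $m$, one of $\epsilon_m,\delta_m$ tends to zero and the other is bounded.

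To describe the rate, suppose that
\begin{equation}\label{eq:power}
\epsilon_m(s)=Cs^{-\alpha_m},\qquad\delta_m(s)=Cs^{-\beta_m},\qquad \alpha_m,\beta_m\in[0,1/2],
\end{equation}
and define
\[
\kappa=\min_{m\le t}\,(\alpha_m+\beta_m-\alpha_m\beta_m).
\]

\begin{corollary}\label{cor:rate}
Assume (C1)--(C3) and \eqref{eq:power}, and take $s_m=\lceil N^{1-\beta_m}\rceil$ and $s_m'=\lceil N^{1-\alpha_m}\rceil$. Then
\[
\widehat\psi_t-\psi_t=(P_n-P)IF(\psi_t)+O_p(N^{-\kappa})=O_p(N^{-1/2}+N^{-\kappa}).
\]
If $D\le n^{o(1)}$, the remainder is $o_p(n^{-1/2})$ whenever
\begin{equation}\label{eq:threshold}
(1-\alpha_m)(1-\beta_m)<1/2\quad\text{for every }m\le t.
\end{equation}
\end{corollary}
\begin{proof}
Both $Ds_m/n\le s_m/N$ and $N^{-1/2}$ are $O(N^{-\beta_m})$. Every term of \eqref{eq:main} containing $\epsilon_m(s_m)$ is therefore $O(N^{-\alpha_m(1-\beta_m)-\beta_m})$. The terms containing $\delta_m(s_m')$ are symmetric. By (C1),
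\begin{equation}\label{eq:var}
v_n:=\operatorname{Var}\{P_nIF(\psi_t)\}\le (D+1)\,\E[IF(\psi_t)^2]/n .
\end{equation}
This gives the overall rate, for which we assume here and below that $\E Y_0^2$ is bounded. Finally, \eqref{eq:threshold} says that $\kappa>1/2$.
\end{proof}

Lower bounds on the exponents are enough to choose the blocks. In particular, substituting into \eqref{eq:main} shows that the single choice $s_m=s_m'=\lceil N^{1/\sqrt2}\rceil$ gives a remainder $o_p(n^{-1/2})$ whenever $D\le n^{o(1)}$ and all the exponents exceed $1-1/\sqrt2$.

For inference we require that the graph in (C1) be a \emph{dependency graph}, meaning that any two disjoint sets of units with no edge between them are independent. Following the approach of \citet{aronow}, we use the degree bound in place of the unknown graph to bound the variance.

\begin{corollary}\label{cor:clt}
In Corollary~\ref{cor:rate}, assume \eqref{eq:threshold}, $D\le n^{o(1)}$ and a dependency graph. Let $P$ be fixed, with bounded outcomes, and suppose $\liminf nv_n>0$. Then $(\widehat\psi_t-\psi_t)/\sqrt{v_n}$ converges to the standard normal law. With $\widehat v=P_n(\widehat\varphi-\widehat\psi_t)^2$, the interval
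\[
\widehat\psi_t\pm1.96\sqrt{(D+1)\widehat v/n}
\]
has asymptotic coverage at least $95\%$.
\end{corollary}
\begin{proof}
Theorem~2 of \citet{janson} applies to $n$ uniformly bounded variables with a dependency graph of degree at most $M\ge1$. It states that their standardized sum $S$ is asymptotically normal if $(n/M)^{1/k}M/\sqrt{\operatorname{Var}S}\to0$ for some integer $k\ge3$. This holds for the variables $IF(\psi_t)(O_i)$ with $k=3$, so the first claim follows from Corollary~\ref{cor:rate}. Condition \eqref{eq:threshold} forces all exponents to be positive, so inequalities \eqref{eq:rho} and \eqref{eq:insample} of Appendix~A give $P_n\{\widehat\varphi-\varphi(O;\Theta)\}^2=o_p(1)$. Also $P_nIF(\psi_t)^2$ has variance $O\{(D+1)/n\}$. Hence $\widehat v\to\E[IF(\psi_t)^2]>0$ in probability, and \eqref{eq:var} gives the coverage.
\end{proof}

\subsection{Lower Bound}
If the graph were known, one could train on one random block of $N$ units and average the ordinary score over the units that are neither in it nor adjacent to it. At least $n/2$ units remain, and \eqref{eq:decomp} and \eqref{eq:zero} give an error of order $N^{-1/2}+\sum_mN^{-(\alpha_m+\beta_m)}$. The next theorem shows that the loss of $\alpha_m\beta_m$ in the exponent is the exact price of not knowing the graph.

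\begin{theorem}\label{thm:lower}
Fix exponents as in \eqref{eq:power} and let $\overline\kappa=\max(\kappa,\beta_1,\dots,\beta_t)$. There are absolute constants $c>0$ and $n_0$ such that, for every $n\ge n_0$ and $D\ge1$ with $N\ge1$, there exist a covariate space and learners with the following property. Let $\mathcal P$ be the set of joint laws under which the outcomes lie in $[-1,1]$, the units form independent clusters of size at most $D+1$, Assumptions~\ref{a1}--\ref{a3} hold, and these learners satisfy (C2), (C3) and \eqref{eq:power} with $C=5$. Then
\[
\inf_{\check\psi}\ \sup_{\mathcal P}\ \Pr\Big\{|\check\psi-\psi_t|\ge c\max\big(N^{-1/2},\,n^{-4/D}N^{-\overline\kappa}\big)\Big\}\ge\frac13,
\]
where the infimum is over all estimators based on $O_1,\dots,O_n$.
\end{theorem}

The learners in the theorem are explicit and do not depend on the law of the data. The bound therefore covers every way of splitting, resampling or refitting, and also estimators that ignore the learners.

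When the exponents are constant over time, $\overline\kappa=\kappa$. When $D\ge\log n$, we have $n^{-4/D}\ge e^{-4}$. In that case Corollary~\ref{cor:rate} and Theorem~\ref{thm:lower} identify the minimax rate, up to constants, as
\[
N^{-1/2}+N^{-(\alpha+\beta-\alpha\beta)}.
\]
Condition \eqref{eq:threshold} is also sharp for bounded degrees and time-varying exponents, in the following sense. Suppose all $\beta_m<1/2$, and that $(1-\alpha_m)(1-\beta_m)>1/2$ at even one time point. Then $\overline\kappa<1/2$, and for every fixed $D>4/(1/2-\overline\kappa)$ no estimator is uniformly root-$n$ consistent.

\section{Examples}\label{sec:examples}
We first show that ordinary cross-fitting can fail under (C1)--(C3). Let $t=1$ and $Y_0=Y_1=0$. Let $W$ be uniform on $[0,1]$ and let $I_1$ be an independent fair coin, so that $\omega_1=2$ and $V_1=\psi_1=0$. Suppose the units come in identical pairs, so $D=1$. The propensity learner returns the truth. The outcome learner returns $1-2I_{1j}$ at each training value $W_j$, and zero elsewhere. Both have zero error in $\norm\cdot$. A unit's cross-fitted score is $(1-2I_1)$ times the fitted value of $V_1$, which equals one whenever its partner is in the training set. With $M$ random folds the estimator therefore converges to $1-1/M$. In contrast, \eqref{eq:est} is exactly zero, because trimming discards the one affected fit.

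The last part of Theorem~\ref{thm:upper} covers dependence that decays without vanishing. Suppose the units form a stationary sequence in some unknown order, with geometrically decaying absolute regularity coefficients, and the outcomes are bounded. Join units whose positions differ by at most a large multiple of $\log n$. This gives $D=O(\log n)$ and $\zeta\le n^{-2}$. Under \eqref{eq:threshold} the remainder is again $o_p(n^{-1/2})$, although the order is never used.

Table~\ref{tab} shows what the correction in \eqref{eq:est} contributes when all exponents equal $\alpha$. Without it, the proof of Theorem~\ref{thm:upper} bounds the remainder by a multiple of $s^{-2\alpha}+s^{1-\alpha}/N$. The best choice of $s$ then gives the exponent $2\alpha/(1+\alpha)$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
& Exponent & Value at $\alpha=0.3$ & Exceeds $1/2$ when\\
\midrule
Graph known & $2\alpha$ & $0.60$ & $\alpha>1/4$\\
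Graph unknown, trimming only & $2\alpha/(1+\alpha)$ & $0.46$ & $\alpha>1/3$\\
Graph unknown, estimator \eqref{eq:est} & $2\alpha-\alpha^2$ & $0.51$ & $\alpha>1-1/\sqrt2$\\
\bottomrule
\end{tabular}
\caption{Exponents of $1/N$ in the remainder bounds when every learner has error of order $s^{-\alpha}$.}
\label{tab}
\end{table}

\section{Discussion}
The influence function expansion for the intervention-specific mean does not require independent units, knowledge of their dependence structure, or a Donsker or stability condition. It requires somewhat more accurate learners, and we have determined by how much. Under \eqref{eq:threshold} and $D\le n^{o(1)}$, guarding against dependence costs the point estimator nothing to first order: if the units are in fact independent, it attains the efficiency bound of \citet{idr}.

The results have several limitations. The analyst must supply $D$ and lower bounds on the learning rates, and (C3) refers to training on subsamples of the dependent data. The interval of Corollary~\ref{cor:clt} is conservative when the correlations are weak. For fixed $D$ the two bounds differ by the factor $n^{-4/D}$, so the exact rate for small $D$ remains open. The lower bound uses high-dimensional covariates and a learner designed for them. Particular learners, or narrower forms of dependence, may still permit the product rate.

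We have not studied the estimator numerically, and the constant $16$ in the definition of $N$ was chosen for convenience. The method is intended for panels with many units, such as counties or hospitals. Choosing the block sizes from the data, for instance from the disagreement between block fits, would be a useful next step.

\appendix

\section{Proof of Theorem 1}
We begin with an elementary property of the trimmed mean.

\begin{lemma}\label{lem:tm}
Let $x,y\in\mathbb R^K$ differ in at most $d$ coordinates, where $2d\le q=\lfloor K/4\rfloor$. For $z\in\mathbb R$ put $\rho^2=K^{-1}\sum_b(y_b-z)^2$. Then
\[
|\tm(x)-z|\le3\rho,\qquad|\tm(x)-\tm(y)|\le12\,d\rho/K.
\]
\end{lemma}
\begin{proof}
If $q-d<b\le K-q+d$, at least $q-d+1\ge K/8$ entries of $y$ are as far from $z$ as the order statistic $y_{(b)}$. Hence $|y_{(b)}-z|\le\sqrt8\rho$. For $q<b\le K-q$ we have $y_{(b-d)}\le x_{(b)}\le y_{(b+d)}$, which gives the first claim. It also gives
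\[
\sum_{b=q+1}^{K-q}(x_{(b)}-y_{(b)})\le\sum_{k=1}^d(y_{(K-q+k)}-y_{(q+k)})\le2\sqrt8\,d\rho,
\]
and the symmetric lower bound. Dividing by $K-2q\ge K/2$ proves the second claim.
\end{proof}

Below, $\lesssim$ hides constants that depend only on $C$ and $t$. By (C2), $|V_m|\lesssim1$ and $\E[U_m^2\mid\overline W_m,I_m=1]\lesssim1$. We condition on the random halves and blocks, writing $\E'$ for the conditional expectation. It suffices to bound the contribution of one evaluation half $\mathcal V$. For $s\le N$ we have $K(s)\ge8D+1$, so Lemma~\ref{lem:tm} applies with $d=D$. Also $D/K(s)\le4Ds/n$.

\paragraph{Step 1: Errors at the evaluated units.}
Let $f$ be $\omega_m$ or $V_m$. Let $f_1,\dots,f_K$ be its block fits at size $s$, and $f^{[s]}$ their aggregate. For $i\in\mathcal V$, call a block \emph{clean for $i$} if it contains no neighbor of $i$. At most $D$ blocks are not clean. Define $f^{[s],i}$ like $f^{[s]}$, after replacing the fits from blocks that are not clean for $i$ by the true $f$. Define $f^{[s],ij}$ by making the replacement for both $i$ and $j$. Put
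\[
\rho_i(f,s)^2=\frac{I_{m-1,i}}K\sum_{b\text{ clean for }i}(f_b-f)^2(\overline W_{mi}),\qquad
\overline e(f,s)^2=\frac1K\sum_{b=1}^K\E'\norm{f_b-f}^2 .
\]
By (C1), the fits from clean blocks are jointly independent of $O_i$. Therefore, for $k\ge m$,
\begin{equation}\label{eq:rho}
\E'\rho_i(f,s)^2\le\overline e(f,s)^2,\qquad \E'\big[I_{ki}U_{ki}^2\,\rho_i(f,s)^2\big]\lesssim\overline e(f,s)^2 .
\end{equation}
Each block is marginally a uniform subsample, so (C3) bounds $\E\,\overline e(f,s)^2$ by $\epsilon_m(s)^2$ or $\delta_m(s)^2$.

Apply Lemma~\ref{lem:tm} with $z=f(\overline W_{mi})$ and with $y$ the vector that defines $f^{[s],i}(\overline W_{mi})$. The vectors defining $f^{[s]}$ and $f^{[s],ij}$ each differ from $y$ in at most $D$ places. So at $\overline W_{mi}$, on the event $I_{m-1,i}=1$,
\begin{align}
\max\big(|f^{[s]}-f|,\ |f^{[s],i}-f|\big)&\le3\rho_i(f,s),\label{eq:insample}\\
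\max\big(|f^{[s]}-f^{[s],i}|,\ |f^{[s],ij}-f^{[s],i}|\big)&\le48\,(Ds/n)\,\rho_i(f,s).\label{eq:sens}
\end{align}

\paragraph{Step 2: The product terms.}
By \eqref{eq:decomp} and \eqref{eq:est},
\begin{multline*}
\widehat\varphi-\varphi(O;\Theta)=\Lambda(O;\widetilde\Theta)+\sum_{m=1}^tI_m\widetilde\gamma_{m-1}\Big\{(\widehat\omega_m-\omega_m)(\widehat V_m-V_m)\\
-(\widehat\omega_m-\omega_m)(\widetilde V_m-V_m)-(\widetilde\omega_m-\omega_m)(\widehat V_m-V_m)\Big\}.
\end{multline*}
The factor $\widetilde\gamma_{m-1}$ is bounded. By \eqref{eq:rho}, \eqref{eq:insample} and the Cauchy--Schwarz inequality, the sum contributes at most a constant times
\[
\sum_m\big\{\epsilon_m(N)\delta_m(N)+\epsilon_m(N)\delta_m(s_m')+\epsilon_m(s_m)\delta_m(N)\big\}\le2R_n
\]
to the left side of \eqref{eq:main}.

\paragraph{Step 3: The term $\Lambda$.}
Let $\widetilde\Theta^i$ and $\widetilde\Theta^{ij}$ be the versions of $\widetilde\Theta$ defined in Step~1. Set $T_i=\Lambda(O_i;\widetilde\Theta^i)$ and $T_{ij}=\Lambda(O_i;\widetilde\Theta^{ij})$. For any two bounded candidates,
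\[
|\Lambda(O;\Theta')-\Lambda(O;\Theta'')|\lesssim\sum_mI_{m-1}\Big\{\Big(1+\sum_{k\ge m}I_k|U_k|\Big)|\omega_m'-\omega_m''|+|V_m'-V_m''|\Big\}.
\]
Define $\overline e=\sum\overline e(f,s)$ and $\overline L=\sum(Ds/n)\overline e(f,s)$, where the sums run over the $2t$ pairs $(\omega_m,s_m)$ and $(V_m,s_m')$. Since $\Lambda(O;\Theta)=0$, inequalities \eqref{eq:rho}--\eqref{eq:sens} give
\begin{equation}\label{eq:three}
\E'T_i^2\lesssim\overline e^{\,2},\qquad
\E'\{\Lambda(O_i;\widetilde\Theta)-T_i\}^2\lesssim\overline L^2,\qquad
\E'(T_i-T_{ij})^2\lesssim\overline L^2 .
\end{equation}

We now use a leave-two-out argument of the kind applied to stable learners by \citet{csa}. Let $i\ne j$ be nonadjacent units of $\mathcal V$. The triple $(O_i,\widetilde\Theta^j,\widetilde\Theta^{ij})$ is a function of units other than $j$ and its neighbors, so it is independent of $O_j$. Conditioning on it and using \eqref{eq:zero} gives $\E'T_{ij}T_j=\E'T_{ij}T_{ji}=0$. By symmetry, $\E'T_iT_{ji}=0$. Hence
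\[
|\E'T_iT_j|=|\E'(T_i-T_{ij})(T_j-T_{ji})|\lesssim\overline L^2 .
\]
There are at most $n(D+1)$ equal or adjacent ordered pairs, and for these $|\E'T_iT_j|\lesssim\overline e^{\,2}$. Thus $\E'(n^{-1}\sum_{i\in\mathcal V}T_i)^2\lesssim\overline L^2+\overline e^{\,2}/N$. With the middle inequality of \eqref{eq:three},
\[
\E'\Big|\frac1n\sum_{i\in\mathcal V}\Lambda(O_i;\widetilde\Theta)\Big|\lesssim\overline L+N^{-1/2}\overline e .
\]
Jensen's inequality gives $\E\overline L\le R_n$ and $\E\overline e\le e_n$. Together with Step~2 this proves \eqref{eq:main}.

\paragraph{Step 4: Approximate independence.}
Independence was used only in \eqref{eq:rho} and in the three vanishing cross-moments of Step~3. If the $\Delta_m$ are bounded, each of these is the expectation of a bounded function of one unit and its non-neighbors. Under the relaxed condition, each differs by $O(\zeta)$ from its value under the product law. Carrying these errors through Steps~2 and~3 adds $O(\sqrt\zeta)$. \qed

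\section{Proof of Theorem 2}
We construct two mixtures of laws, indexed by $\nu\in\{-1,1\}$, under which the data are almost identically distributed while $\psi_t$ has the sign of $\nu$. Mixing over many independently perturbed cells follows \citet{robins}. The additional idea is to let a unit's outcome depend on noise in another unit's covariates, in such a way that the true signal cancels from the likelihood.

Let $m$ attain the minimum defining $\kappa$, and write $\alpha=\alpha_m$, $\beta=\beta_m$. A single covariate is recorded, at time $m$, and it forms the adjustment set from then on. Before time $m$ we set $I_k=1$ and $Y_k=0$. From time $m$ on, we set $I_k=I$ and $Y_k=Y$, for variables $I,Y$ defined below. Then $\omega_k=1$ for $k\ne m$, $V_k=0$ for $k>m$, and $V_k=\psi_t$ for $k<m$. For a unit with $I=0$, draw its counterfactual value of $Y$ from the law under $P$ of $Y$ given its covariate and $I=1$. This ensures Assumptions~\ref{a1} and~\ref{a2}.

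\paragraph{Step 1: Parameters.}
Put
\[
r=\Big\lfloor\frac{D+1}2\Big\rfloor,\quad B=\Big\lceil\frac n{2r}\Big\rceil,\quad \chi=\frac r3\,n^{-2/r},\quad
\ell_0=\lfloor(1-\beta)\log_2N\rfloor,\quad\ell_1=\lfloor\log_2N\rfloor .
\]
Then $D\le2r\le D+1$ and $B\le37N$. For levels $\ell_0\le\ell\le\ell_1$, define
\[
\sigma_\ell=2^{-\alpha(\ell-\ell_0)},\qquad w_\ell=\tfrac18\,2^{-(\ell-\ell_0)/2},\qquad w_*=1-\sum_\ell w_\ell\ge\tfrac12 .
\]
Set $\epsilon_*=2^{-\alpha\ell_0}$ and $\eta=10^{-4}N^{-\overline\kappa}/\epsilon_*$. Since $\epsilon_*\ge N^{-\alpha(1-\beta)}$, we have $\eta\le10^{-4}N^{-\beta}$, and so $\eta B\le2^{\ell_0}/32$. Since $\alpha\le1/2$, we have $w_\ell2^\ell\sigma_\ell\ge2^{\ell_0}/8$. Consequently
\begin{equation}\label{eq:valid}
\eta\le w_*/4,\qquad \eta B/\sigma_\ell\le w_\ell2^\ell/4 .
\end{equation}

Let $J\ge n^4$ be a power of two, and call $x\in\{1,\dots,J\}$ a cell. Let $\mathsf f$ be the standard logistic density and $u=-\mathsf f'/\mathsf f$, so that $u(z)=\tanh(z/2)$. The function $u$ is $1/2$-Lipschitz, and it maps a standard logistic variable to a uniform variable on $(-1,1)$. For $Z=(Z_x)\in\mathbb R^J$ put
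\[
\omega(x)=3+\epsilon_*u(Z_x)\in(2,4),\qquad\pi(x)=1/\omega(x).
\]

\paragraph{Step 2: The law of the data given $\nu$ and $Z$.}
There are three types of unit, and the type is part of the covariate. A \emph{blank} has no further covariate, and has $I=1$ and $Y=0$.

A \emph{carrier} also has $I=1$ and $Y=0$, but its covariate contains noisy measurements of $Z$. For each level $\ell$, divide the cells into $2^\ell$ consecutive groups of equal size. Carrier $j$ independently selects one group $G_{j\ell}$ uniformly at each level. It records these groups and the values
\[
M_{j\ell x}=Z_x+\sigma_\ell\xi_{j\ell x},\qquad x\in G_{j\ell},
\]
where the $\xi_{j\ell x}$ are independent standard logistic variables.

A \emph{respondent} has a cell as its covariate, and is generated conditionally on a carrier $j$. Define
\begin{align*}
\lambda_j(x)&=\frac1J\Big\{w_*+\sum_{\ell:\,x\in G_{j\ell}}w_\ell2^\ell\Big\},&
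h_j(x)&=\frac{\nu\eta}J\Big\{u(Z_x)-B\sum_{\ell:\,x\in G_{j\ell}}\frac{u(\xi_{j\ell x})}{\sigma_\ell}\Big\}.
\end{align*}
Then $\lambda_j$ sums to one, and \eqref{eq:valid} gives $|h_j|\le\lambda_j/4\le\lambda_j\pi$. So the following is a probability law for the respondent's cell, adherence and outcome:
\begin{equation}\label{eq:kernel}
\begin{aligned}
\Pr(x,\,I=0,\,Y=0)&=\lambda_j(x)\{1-\pi(x)\},\\
\Pr(x,\,I=1,\,Y=y)&=\tfrac12\{\lambda_j(x)\pi(x)+y\,h_j(x)\},\qquad y=\pm1 .
\end{aligned}
\end{equation}

Generate $B$ independent clusters of $2r$ units. Cluster $j$ contains $r$ identical copies of carrier $j$ and $\min(H_j,r)$ conditionally independent respondents drawn from \eqref{eq:kernel}, where $H_j$ is an independent Poisson variable with mean $\chi$. It is completed with blanks, and its units are put in uniformly random order. Finally, apply a permutation $\Pi$ to all $2rB$ units and keep the first $n$.

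For fixed $(\nu,Z,\Pi)$, the units have a common marginal law $P$ and form independent clusters of size at most $D+1$. We have
\begin{equation}\label{eq:pois}
\Pr(H_j\ge r)\le\chi^r/r!\le n^{-2}.
\end{equation}
Since $\E\min(H_j,r)\ge\chi\Pr(H_j\le r-1)\ge\chi/2$, the probability $p$ that a unit is a respondent satisfies $p\ge n^{-4/D}/12$.

Averaging over the carrier gives $\E\lambda_j(x)=1/J$ and $\E h_j(x)=\nu\eta\,u(Z_x)/J$. Under $P$, a respondent's cell is therefore uniform, and
\[
\omega_m(x)=\omega(x),\qquad V_m(x)=\nu\eta\,u(Z_x)\,\omega(x),\qquad
\psi_t=\frac{\nu p\eta}J\sum_xu(Z_x)\,\omega(x).
\]
For the other two types, $\omega_m=1$ and $V_m=0$. Let $\mathcal Z$ be the set of $Z$ for which $J^{-1}\sum_xu(Z_x)\omega(x)\in[\epsilon_*/6,\epsilon_*/2]$. For $Z\in\mathcal Z$,
\begin{equation}\label{eq:sep}
10^{-6}\,n^{-4/D}N^{-\overline\kappa}\le\nu\psi_t\le N^{-\overline\kappa}.
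\end{equation}

\paragraph{Step 3: The learners.}
Every outcome learner returns zero. Its error is at most $4\eta\le N^{-\beta}$ at time $m$, and is zero at later times. At a time $k<m$ its error is $|\psi_t|\le N^{-\beta_k}$, provided $Z\in\mathcal Z$. The learners for $\omega_k$ return the exact value $1$, except at time $m$ for respondents.

At a cell $x$, the learner for $\omega_m$ finds the largest level $\ell^*$ at which some carrier in its training list has measured $Z_x$. It takes the first such measurement $M$ and returns $3+\epsilon_*u(M)$. If there is none, it returns $3$, and we set $\ell^*=\ell_0$. The choice of measurement does not depend on the noise variables, whose variance is less than $4$. In both cases, the mean squared error at $x$ given that choice is at most $2^{-2\alpha\ell^*}$.

Draw the $s\le N$ training units one at a time. At any stage the clusters already visited contain at most $(D+1)N\le n/2$ units, so the next unit comes from a new cluster with probability at least $1/2$. In that event it is a carrier that measures $Z_x$ at level $\ell$ with probability $2^{-\ell-1}$, independently of the earlier draws. Hence $\Pr(\ell^*<\ell)\le\exp(-s2^{-\ell-2})$ for $\ell\le\ell_1$. With $\overline\ell=\lfloor\log_2s\rfloor\le\ell_1$,
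\[
\E\,2^{-2\alpha\ell^*}\le2^{-2\alpha\overline\ell}\Big\{1+\sum_{k\ge1}2^k\exp(-2^{k-3})\Big\}\le22\,s^{-2\alpha},
\]
because the series is less than $10$. Thus every $(\nu,Z,\Pi)$ with $Z\in\mathcal Z$ defines a law in $\mathcal P$.

\paragraph{Step 4: The data carry almost no information about $\nu$.}
Let $\Pi$ be uniform and let the $Z_x$ be independent standard logistic variables. Then $u(Z_x)\omega(x)$ is bounded by $4$ and has mean $\epsilon_*/3$. As $\epsilon_*\ge n^{-1/2}$, Chebyshev's inequality gives $\Pr(Z\notin\mathcal Z)=O(n^{-3})$.

Because $\Pi$ is uniform, the data can be generated, without knowing $\nu$, from the list $\mathcal C$ of the $B$ carriers and the pooled, unordered collection of respondents. By \eqref{eq:pois}, replacing $\min(H_j,r)$ by $H_j$ changes the law of this pair by at most $1/n$ in total variation. After the replacement, the superposition property of Poisson processes applies. Given $(Z,\mathcal C)$, the pooled respondents are a Poisson$(B\chi)$ number of independent draws from the average over $j$ of \eqref{eq:kernel}. This average assigns probabilities
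\begin{equation}\label{eq:avg}
\overline\lambda(x)\{1-\pi(x)\}\qquad\text{and}\qquad\tfrac12\big\{\overline\lambda(x)\pi(x)+y\nu\eta S_x/J\big\},
\end{equation}
where $\overline\lambda=B^{-1}\sum_j\lambda_j$ depends only on $\mathcal C$, and
\[
S_x=u(Z_x)-\sum_{(j,\ell):\,x\in G_{j\ell}}\frac1{\sigma_\ell}\,u\Big(\frac{M_{j\ell x}-Z_x}{\sigma_\ell}\Big).
\]

The law of $(Z,\mathcal C)$ does not depend on $\nu$. Given $\mathcal C$, the $Z_x$ are independent, with densities proportional to
\[
F_x(z)=\mathsf f(z)\prod_{(j,\ell):\,x\in G_{j\ell}}\mathsf f\Big(\frac{M_{j\ell x}-z}{\sigma_\ell}\Big).
\]
Differentiation shows that $S_x=-F_x'(Z_x)/F_x(Z_x)$. Since $S_x$ is bounded and $F_x$ vanishes at $\pm\infty$,
\begin{equation}\label{eq:stein}
\E[S_x\mid\mathcal C]=0 .
\end{equation}

Consider any list of respondents whose cells are distinct. Its probability given $\mathcal C$ and its length is the product of the conditional expectations of the factors \eqref{eq:avg}, because these factors involve different coordinates of $Z$. By \eqref{eq:stein}, this product does not depend on $\nu$. The expected number of pairs of respondents is $(B\chi)^2/2\le n^2$, and a pair shares a cell with probability at most $\max_x\overline\lambda(x)\le N/J$. So the cells are distinct with probability at least $1-1/n$. The two mixture laws of the data are therefore within total variation distance $3/n$.

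\paragraph{Step 5: Conclusion.}
Let $\nu$ be a fair sign. By Step~4, any estimator satisfies $\Pr(\nu\check\psi\le0)\ge1/2-3/n$. If $\nu\check\psi\le0$ and $Z\in\mathcal Z$, then \eqref{eq:sep} gives
\[
|\check\psi-\psi_t|\ge10^{-6}\,n^{-4/D}N^{-\overline\kappa}.
\]
For large $n$, some law in $\mathcal P$ thus gives this event probability at least $1/3$.

For the term $N^{-1/2}$, let every unit have the blank covariate, adhere throughout, and have $Y_0=\dots=Y_t$ equal to a Bernoulli variable with mean $1/2+\nu cN^{-1/2}$. Let the units within each cluster of size $D+1$ be identical, with one smaller cluster if needed. The learners of Step~3 are then exact. The data consist of at most $37N$ independent Bernoulli variables, so the Kullback--Leibler divergence between the two laws is $O(c^2)$. For small $c$, Pinsker's inequality bounds their total variation distance by $1/3$. Under one of the two laws, the error is then at least $cN^{-1/2}$ with probability at least $1/3$. Using whichever construction gives the larger bound completes the proof. \qed

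\end{document}
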